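# How Many Dimensions Does Dot-Product Attention Need to Be Dynamic on a Graph?

Claude

*Autonomous unpublished manuscript*

## Abstract

Brody, Alon and Yahav call attention *dynamic* if, with the node representations held fixed, its weights can make every query select any prescribed key. They proved that dot-product attention is dynamic for $n$ linearly independent representations, which takes dimension $n$. They also suggested that small neighborhoods make this requirement harmless in practice.

For every graph, we determine within a factor of 4 the least dimension in which some representations make one dot-product head, with untied query and key matrices, dynamic on that graph. The answer is $\max\{\sqrt m,\rho\}$. Here $m$ counts the nodes with at least two neighbors, and $\rho$ is an arboricity-like parameter that we call *contention*. The dimension is $\Theta(\sqrt n+\Delta)$ on every $\Delta$-regular graph with $\Delta\ge2$, but it can be $n$ when each node has only two neighbors.

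The upper bound is attained by polynomial representations that do not depend on the edges. Gaussian representations with a constant coordinate attain it up to polylogarithmic factors, with high probability, unit margin and logarithmic scores. Contention also marks the exact limit of static attention: some representations make a GAT head dynamic on a graph if and only if $\rho\le1$.

## 1 Introduction

A graph attention layer lets each node decide which of its neighbors matter most. Brody et al. (2022) asked how freely this decision can be made. They showed that GAT (Veličković et al., 2018) ranks the keys in the same order for all queries. They then proposed GATv2, which at sufficient width realizes every mapping from queries to keys for any distinct representations.

For Transformer-style dot-product attention (Vaswani et al., 2017), which they call DPGAT, they proved this guarantee under the assumption that the representations are linearly independent. On a large graph, that assumption requires an enormous dimension. They argued informally that violating it does little harm, partly because a node chooses only among its own few neighbors. They also left open how node degrees should affect the choice of architecture.

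We show that the number of neighbors is not the deciding quantity. What matters is *how many nodes compare the same keys with one another*. We measure this by the contention $\rho$ of the graph. If $m$ nodes have a choice to make, the least dimension $d^*$ in which one DPGAT head can be dynamic satisfies

$$\lceil\max\{\sqrt m,\rho\}\rceil\;\le\;d^*\;<\;4\lceil\max\{\sqrt m,\rho\}\rceil. \tag{1}$$

The representations may be chosen freely, but they must be fixed before the mapping is known. Table 1 shows that the dimension $n$ of Brody et al. improves quadratically on bounded-degree graphs, and does not improve at all on some other sparse graphs.

| Graph | Contention $\rho$ | Least dimension $d^*$ |
|---|---|---|
| Undirected forest without self-loops | $1$ | $\Theta(\sqrt m)$ |
| $\Delta$-regular, $\Delta\ge2$ | between $\Delta/4$ and $\Delta$ | $\Theta(\sqrt n+\Delta)$ |
| All nodes have the same two neighbors | $n$ | $n$ |
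| Complete, with self-loops | $n$ | $n$ |

*Table 1: The dimension needed by one dot-product head. Section 4 derives the entries.*

Our main contribution is (1), together with the trade-off, up to constants, between the dimension and the rank of the head (Theorems 2 and 3). The proof rests on a structural fact: every selection of neighbors is a static ranking with fewer than $\rho$ exceptions per key (Theorem 1). The same fact shows that random representations are nearly optimal on all graphs at once, with moderate weights (Theorem 4).

## 2 Preliminaries

### 2.1 Graphs and selections

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed graph on $\mathcal V=[n]$, possibly with self-loops. The neighbors of $i$ are $\mathcal N_i=\{j:(j,i)\in\mathcal E\}$. An undirected edge counts in both directions.

We call $i$ a *query* if $|\mathcal N_i|\ge2$. We write $m$ for the number of queries and assume $m\ge1$. A *selection* $\varphi$ assigns to each query $i$ a neighbor $\varphi(i)\in\mathcal N_i$. Logarithms are natural unless a base is given.

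### 2.2 Scoring functions

Node $i$ has a representation $h_i\in\mathbb R^d$. The two scoring functions we study are

$$\text{GAT:}\quad e(h_i,h_j)=\mathrm{LeakyReLU}(\mathbf a_1^\top Wh_i+\mathbf a_2^\top Wh_j),$$

$$\text{DPGAT:}\quad e(h_i,h_j)=h_i^\top Mh_j,\qquad M=QK^\top/\sqrt{d_k},\quad Q,K\in\mathbb R^{d\times d_k}.$$

The matrices $Q$ and $K$ are independent parameters, so $M$ ranges over all matrices of rank at most $d_k$. Softmax preserves the order of the scores, so we work with the scores directly.

## 3 The Expressive Power of Attention on a Given Graph

We first define dynamic attention on a graph and relate it to contention (Section 3.1). We then prove the lower bound (Section 3.2) and give matching constructions (Section 3.3).

### 3.1 The role of contention

**Definition 3.1 (Dynamic attention on a graph).** A scoring function $e$ *realizes* a selection $\varphi$ if

$$e(h_i,h_{\varphi(i)})>e(h_i,h_j)\quad\text{for every query } i \text{ and every } j\in\mathcal N_i\setminus\{\varphi(i)\}.$$

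The smallest of these gaps is the *margin*. A family of scoring functions is *dynamic on* $\mathcal G$ for $h_1,\dots,h_n$ if every selection is realized by some member of the family.

For the complete graph with self-loops, this is the definition of Brody et al. We write $d^*(\mathcal G)$ for the least $d$ such that some representations in $\mathbb R^d$ make DPGAT dynamic on $\mathcal G$, with $d_k$ unrestricted. One-hot representations give $d^*\le n$.

**Definition 3.2 (Contention).** For $S\subseteq\mathcal V$, let $q(S)$ be the number of nodes with at least two neighbors in $S$. The *contention* of $\mathcal G$ is

$$\rho=\max_{|S|\ge2}\frac{q(S)}{|S|-1}.$$

Since $m\ge1$, we have $1\le\rho\le m$. For each node $i$ counted by $q(S)$, fix two distinct neighbors $j_i,j_i'\in S$. These pairs form a multigraph on $S$ with $q(S)$ edges, which we call a *comparison graph* of $S$.

A *static score* is a function $\ell:\mathcal V\to\mathbb R$. Given $\varphi$ and $\ell$, a query $i$ is an *exception* if $\varphi(i)$ is not the unique maximizer of $\ell$ on $\mathcal N_i$.

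**Peeling a selection.** Fix a selection $\varphi$ and an integer $a\ge\rho$. Starting from $S_0=\mathcal V$, define

$$\begin{aligned}I_t&=\{i:\ \varphi(i)\in S_t,\ |\mathcal N_i\cap S_t|\ge2\},\\ S_{t+1}&=\{j\in S_t:\ \text{at least } a \text{ queries of } I_t \text{ select } j\}.\end{aligned} \tag{2}$$

**Lemma 1.** *The sets $S_t$ strictly decrease until they are empty. The static score $\ell(j)=\max\{t:j\in S_t\}$ has the following properties.*

1. *Each node is selected by at most $a-1$ exceptions.*
2. *At most $m/a$ nodes have $\ell(j)>0$.*
3. *If $a\ge2\rho$, then $\ell(j)\le\log_2n$ for all $j$.*

*Proof.* For nonempty $S_t$,

$$a|S_{t+1}|\le|I_t|\le q(S_t)\le\rho(|S_t|-1).$$

So the sets strictly decrease, and they at least halve when $a\ge2\rho$. Also $a|S_1|\le m$. An exception that selects a node $j$ with $\ell(j)=t$ has a second neighbor in $S_t$, so it lies in $I_t$. There are fewer than $a$ such queries, because $j\notin S_{t+1}$. ∎

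**Theorem 1.** *For every graph:*

*(a) Every selection admits a static score under which each node is selected by at most $\lceil\rho\rceil-1$ exceptions.*

*(b) There is a selection such that, under every static score, some node is selected by at least $\lfloor\rho/2\rfloor$ exceptions.*

*(c) Some representations make a GAT head dynamic on $\mathcal G$ if and only if $\rho=1$.*

*Proof.* Part (a) is Lemma 1 with $a=\lceil\rho\rceil$.

For (b), take a comparison graph of a set $S$ that attains $\rho$. It has $\rho(|S|-1)$ edges, and deleting any vertex leaves at most $\rho(|S|-2)$. Hence all degrees are at least $\rho$. Orient the edges so that the in-degree and out-degree of each vertex differ by at most one. Let each corresponding query select the head of its edge, and let the other queries select arbitrarily. A vertex of $S$ with the least static score is selected in this way at least $\lfloor\rho/2\rfloor$ times, each time by an exception.

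For (c), LeakyReLU is strictly increasing. So GAT realizes $\varphi$ exactly when the static score $\ell(j)=\mathbf a_2^\top Wh_j$ has no exceptions. If $\rho=1$, part (a) supplies such a score, and one-hot representations express it. If $\rho>1$, some comparison graph has at least as many edges as vertices, so it contains a cycle, possibly of length two. A selection that orients this cycle cyclically has an exception under every static score. ∎

### 3.2 The limits of dot-product attention

**Theorem 2.** *If DPGAT with key dimension $d_k$ is dynamic on $\mathcal G$ for some representations in $\mathbb R^d$, then*

$$d\ge\rho,\qquad d^2\ge m,\qquad 16\,d\,d_k>m.$$

*Proof.* Fix $S$ with $|S|\ge2$ and a comparison graph of $S$. Put $Z_i=h_i(h_{j_i}-h_{j_i'})^\top$. Each of the $q(S)$ queries may select either member of its pair. Hence the numbers $\langle M,Z_i\rangle$ attain all $2^{q(S)}$ strict sign patterns.

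The $Z_i$ are therefore linearly independent, since a nontrivial relation $\sum_ic_iZ_i=0$ would exclude every pattern that agrees with the signs of the nonzero $c_i$. The rows of all the $Z_i$ lie in the span of $\{h_j-h_{j'}:j,j'\in S\}$, so

$$q(S)\le d\cdot\min\{d,|S|-1\}.$$

This gives $d\ge\rho$. Taking $S=\mathcal V$ gives $d^2\ge m$.

For the last inequality we use the theorem of Warren (1968): $m\ge p$ real polynomials of degree at most $D$ in $p$ variables attain at most $(4\mathrm eDm/p)^p$ strict sign patterns. The functions $\langle QK^\top,Z_i\rangle$ are quadratic in $p=2dd_k$ variables. If $m\ge8p$, we obtain $2^{m/p}\le8\mathrm e\,m/p$, which is false for $m/p\ge8$. ∎

### 3.3 Building optimal representations

**Polynomial representations.** Up to constants, Theorem 2 lists all the obstructions.

**Theorem 3.** *Let $a,b\ge1$ be integers. For almost every $(x_1,y_1,\dots,x_n,y_n)\in\mathbb R^{2n}$, the representations*

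$$h_i=(1,x_i,\dots,x_i^{2a-2},\,y_i,\dots,y_i^{2b})\in\mathbb R^{2a+2b-1}$$

*make DPGAT with $d_k=2b$ dynamic on every graph on $[n]$ with $\rho\le a$ and $m\le ab$.*

The proof is in Appendix A. At each level of (2), we build a polynomial that settles the queries whose keys drop out at that level. It vanishes on all the keys that remain, so it leaves the later levels undisturbed. The polynomials are added together, and the degree does not grow with the number of levels.

**Corollary 1.** *Every graph satisfies (1). Moreover, suppose that some representations make a head of dimensions $(d,d_k)$ dynamic on $\mathcal G$. Then representations that depend only on $n$, $d$ and $d_k$ do so with dimensions at most $(4d,32d_k)$.*

*Proof.* The lower bound in (1) is Theorem 2. For the upper bound, apply Theorem 3 with $a=b=\lceil\max\{\sqrt m,\rho\}\rceil$. For the second statement, take $a=d$ and $b=\min\{d,16d_k\}$. Theorem 2 gives $\rho\le a$ and $m\le ab$. ∎

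**Random representations.** Theorem 3 does not bound the weights needed for a fixed margin. The next theorem does, at a polylogarithmic cost in dimension.

**Theorem 4.** *There is an absolute constant $C$ with the following property. Let $n\ge3$, let $a\ge b\ge1$ be integers, and let $d_1\ge Ca\log^8n$ and $d_2\ge Cb\log^5n$. Put $h_i=(1,u_i,v_i)$, with independent $u_i\sim N(0,I_{d_1}/d_1)$ and $v_i\sim N(0,I_{d_2}/d_2)$.*

*With probability at least $1-1/n$, all $\|h_i\|^2\le5$, and the following holds simultaneously for all graphs on $[n]$ with $\rho\le a$ and $m\le ab$. Every selection is realized with margin at least 1 by a DPGAT head with*

$$d_k=d_2,\qquad\max_{i,j}|e(h_i,h_j)|\le C\log n,\qquad\|M\|_F\le C\sqrt m\log^2n.$$

The proof is in Appendix B. The weight bound is also optimal up to logarithms. If all $\|h_i\|^2\le5$, the $m$ matrices $Z_i$ in the proof of Theorem 2 have Frobenius norm at most 10. Some choice of signs therefore gives $\|\sum_i\pm Z_i\|_F\le10\sqrt m$. Realizing the corresponding selection with margin 1 requires $\|M\|_F\ge\sqrt m/10$.

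## 4 Evaluating the Bound on Graph Families

### 4.1 Forests

Let $\mathcal G$ be an undirected forest without self-loops, and fix a nonempty $S$. Join a new copy of each node $i$ counted by $q(S)$ to $j_i$ and $j_i'$. The result is a subgraph of the bipartite double cover of $\mathcal G$, which is a forest. It has $2q(S)$ edges and $q(S)+|S|$ vertices, so $q(S)\le|S|-1$.

Thus $\rho=1$, however large the degrees are. With one-hot representations, even GAT realizes every selection on a forest.

### 4.2 Regular graphs

Suppose that all in-degrees and out-degrees equal $\Delta\ge2$. For $|S|\ge2$ we have $q(S)\le\Delta|S|/2\le\Delta(|S|-1)$, so $\rho\le\Delta$.

Conversely, put each node in $S$ independently with probability $2/\Delta$. Then $|\mathcal N_i\cap S|$ is binomial with mean 2, and hence with median 2. Therefore

$$n/2\le\mathbb E\,q(S)\le\rho\,\mathbb E|S|=2\rho n/\Delta,$$

so $\rho\ge\Delta/4$. It follows that $d^*=\Theta(\sqrt n+\Delta)$. The degree affects the order of $d^*$ only once it exceeds $\sqrt n$.

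Selecting one neighbor can be much cheaper than ranking all of them. If every ranking of every neighborhood is required, the proof of Theorem 2 applies to $\lfloor\Delta/2\rfloor$ disjoint pairs per query and gives $d^2\ge n\lfloor\Delta/2\rfloor$. At $\Delta=\sqrt n$, rankings need dimension $\Omega(n^{3/4})$, while selections need $\Theta(n^{1/2})$.

### 4.3 Shared neighbors

If two nodes are neighbors of every node, then $\rho=n$ and $d^*=n$. This covers the last two rows of Table 1. Similarly, the undirected planar graph $K_{2,n-2}$ has average degree below 4 but $d^*\ge n-2$.

### 4.4 Discussion

**When does dot-product attention suffice?** Take $d=256$, the largest hidden size in the Open Graph Benchmark experiments of Brody et al. Linear independence covers graphs with at most 256 nodes. Theorem 3 with $a=b=64$ covers every graph with at most 4,096 queries and contention at most 64. Theorem 2 excludes every graph with more than 65,536 queries or contention above 256. On the excluded graphs, a sufficiently wide GATv2 head is dynamic for distinct representations, and no choice of representations lets a dot-product head match it.

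These are worst-case statements about one head with fixed representations. A particular task may need only a few selections, and earlier layers can adapt the representations to them. We make no claim about training, multiple heads, or the constraint $Q=K$ used in the experiments of Brody et al.

## 5 Related Work

**Expressiveness of attention scores.** The closest result is the linear-independence theorem of Brody et al. (2022, Theorem 3). Bhojanapalli et al. (2020) similarly represent every positive stochastic attention matrix when $d\ge n$. Neither result uses the graph. Likhosherstov et al. (2023) and Sanford et al. (2023) obtain sparse attention patterns in much smaller dimension, but there the inputs depend on the pattern. In Definition 3.1, only the weights may depend on it.

**Associative memories.** A bilinear score is a linear associative memory. With random embeddings, such memories store $d^2$ associations up to logarithmic factors (Nichani et al., 2024). Barnfield et al. (2026) and Giorlandino et al. (2026) study the sharp threshold. Adler (2025) bounds the total key dimension needed to encode a prescribed relation, with multi-head constructions for compressed embeddings. In these constructions, the success probability is for a fixed assignment.

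Guo et al. (2026) require fixed embeddings to support all permutations. They prove capacity $\Omega(d^{3/2})$ for Hebbian weights and $O(d^2)$ for any linear read. Our weights are not Hebbian, so we do not improve their first bound. Parameter counting, which gives the $\sqrt m$ lower bound, is common to this literature. Dynamic attention also requires all many-to-one assignments, and these are what make the answer depend on the graph through $\rho$.

**Techniques.** Contention is modeled on the arboricity formula of Nash-Williams (1964). Selecting points on the moment curve with squared polynomials is the classical construction of neighborly polytopes (Gale, 1963). Sanford et al. (2023) use such polytopes for attention, and Chanpuriya et al. (2020) use polynomial interpolation for graph embeddings.

Dasarathy et al. (2013) introduced tensor-product sketches of matrices with sparse rows and columns, and proved recovery guarantees for sparse binary sketches. Appendix B uses this kind of sparsity with Gaussian factors. Its tools are entry sampling in the style of Achlioptas and McSherry (2007), Maurey's empirical method, and the chaos bound of Krahmer et al. (2014).

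## 6 Conclusion

For one untied dot-product head, the least dimension that allows dynamic attention on a graph is $\max\{\sqrt m,\rho\}$, within a factor of 4. Representations that ignore the edges attain this bound, and Gaussian ones with a constant coordinate come within polylogarithmic factors. The same parameter $\rho$ measures how far a selection can be from a static ranking. The best constant in (1) and the corresponding characterization for several heads remain open.

## References

- D. Achlioptas and F. McSherry. Fast computation of low-rank matrix approximations. *J. ACM*, 2007.
- M. Adler. A capacity-based rationale for multi-head attention. arXiv:2509.22840, 2025.
- R. Baraniuk, M. Davenport, R. DeVore and M. Wakin. A simple proof of the restricted isometry property for random matrices. *Constr. Approx.*, 2008.
- N. Barnfield, J. Kim, E. Nichani, J. D. Lee and Y. M. Lu. Sharp capacity thresholds in linear associative memory: From top-1 retrieval to tail-average learning. arXiv:2605.05189, 2026.
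- S. Bhojanapalli, C. Yun, A. S. Rawat, S. Reddi and S. Kumar. Low-rank bottleneck in multi-head attention models. *ICML*, 2020.
- S. Brody, U. Alon and E. Yahav. How attentive are graph attention networks? *ICLR*, 2022. arXiv:2105.14491.
- S. Chanpuriya, C. Musco, K. Sotiropoulos and C. Tsourakakis. Node embeddings and exact low-rank representations of complex networks. *NeurIPS*, 2020.
- G. Dasarathy, P. Shah, B. N. Bhaskar and R. Nowak. Sketching sparse matrices. arXiv:1303.6544, 2013.
- D. Gale. Neighborly and cyclic polytopes. *Proc. Sympos. Pure Math.* 7, 1963.
- A. Giorlandino, S. Goldt and A. Maillard. Factual recall in linear associative memories: Sharp asymptotics and mechanistic insights. arXiv:2605.10795, 2026.
- H. Guo, S. Hardikar, S. Dennis, R. Patil and K. Shabahang. Linear attention has superlinear capacity. arXiv:2612.03155, 2026.
- F. Krahmer, S. Mendelson and H. Rauhut. Suprema of chaos processes and the restricted isometry property. *Comm. Pure Appl. Math.*, 2014.
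- V. Likhosherstov, K. Choromanski and A. Weller. On the expressive flexibility of self-attention matrices. *AAAI*, 2023.
- C. St. J. A. Nash-Williams. Decomposition of finite graphs into forests. *J. London Math. Soc.*, 1964.
- E. Nichani, J. D. Lee and A. Bietti. Understanding factual recall in transformers via associative memories. arXiv:2412.06538, 2024.
- C. Sanford, D. Hsu and M. Telgarsky. Representational strengths and limitations of transformers. *NeurIPS*, 2023.
- J. A. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 2015.
- A. Vaswani et al. Attention is all you need. *NeurIPS*, 2017.
- P. Veličković et al. Graph attention networks. *ICLR*, 2018.
- H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.*, 1968.

## Appendix A: Proof for Theorem 3

We say that a polynomial has *bidegree* $(r,s)$ if its degree is at most $r$ in $x$ and at most $s$ in $y$.

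Suppose that $F$ has bidegree $(2a-2,2b)$. Then $F(x_i,y_j)-F(x_i,0)=h_i^\top Mh_j$ for a matrix $M$ with at most $2b$ nonzero columns. The subtracted term does not depend on $j$. It therefore suffices to realize each selection with scores $F(x_i,y_j)$.

**Lemma 2.** *For almost every $(x_i,y_i)_{i\in[n]}$, the following holds. Let $0\le s\le b$ be an integer, let $I\subseteq[n]$ have size at most $as$, and let $\psi:I\to[n]$ take each value at most $a-1$ times. Put $T=\{(i,\psi(i)):i\in I\}$. Then there is a nonnegative polynomial $\Phi$ of bidegree $(2a-2,2s)$ such that, for all $i,j\in[n]$,*

$$\Phi(x_i,y_j)=0\iff(i,j)\in T.$$

*Proof.* Fix $(i_0,j_0)\notin T$. We claim that polynomials of bidegree $(a-1,s)$ take arbitrary values at the points $(x_i,y_j)$ indexed by $T\cup\{(i_0,j_0)\}$. This holds when some minor of order $|T|+1$ of the evaluation matrix is nonzero. Each minor is a polynomial in the $x_i$ and $y_j$. So the claim holds almost everywhere once it holds for one choice of these numbers.

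List $I\cup\{i_0\}$ so that each fiber of $\psi$ is consecutive and $i_0$ comes immediately before the possibly empty fiber $\psi^{-1}(j_0)$. This is possible because $i_0\notin\psi^{-1}(j_0)$. Let $x_i$ be the position of $i$ modulo $a$, and let $y_j=j$.

Points with the same second coordinate come from at most $a$ consecutive positions, so all $|T|+1$ points are distinct. Each of the $a$ vertical lines contains at most $s+1$ of them:

- If $i_0\in I$, each line has at most $s$ points from $T$, and there is one extra point.
- If $i_0\notin I$, the list has length at most $as+1$, and each member contributes one point.

Interpolate with degree $s$ in $y$ on each line, and then with degree $a-1$ in $x$ across the lines. This proves the claim.

There are finitely many choices of $(s,I,\psi,i_0,j_0)$, so almost everywhere the claim holds for all of them. For each $(i_0,j_0)\notin T$, take a polynomial of bidegree $(a-1,s)$ that vanishes at the points of $T$ and equals 1 at $(x_{i_0},y_{j_0})$. Let $\Phi$ be the sum of their squares. ∎

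*Proof of Theorem 3.* Assume that the conclusion of Lemma 2 holds and that the $y_j$ are distinct. Neither condition involves the graph. Fix a graph with $\rho\le a$ and $m\le ab$, a selection $\varphi$, and the sets in (2).

By downward induction on $t$, we construct $F_t$ of bidegree $(2a-2,2b)$ such that

$$F_t(x_i,y_{\varphi(i)})>F_t(x_i,y_j)\quad\text{whenever }\varphi(i)\in S_t\text{ and }j\in(\mathcal N_i\cap S_t)\setminus\{\varphi(i)\}. \tag{3}$$

Then $F_0$ realizes $\varphi$. When $S_t$ is empty, take $F_t=0$.

Suppose that $F_{t+1}$ is given. Only the queries in $I_t$ impose conditions in (3). Put

$$I=\{i\in I_t:\varphi(i)\notin S_{t+1}\},\qquad s=b-|S_{t+1}|.$$

At least $a|S_{t+1}|$ queries of $I_t$ select a node of $S_{t+1}$, and $|I_t|\le ab$. Hence $s\ge0$ and $|I|\le as$. By the definition of $S_{t+1}$, the restriction of $\varphi$ to $I$ takes each value at most $a-1$ times.

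Let $\Phi$ be given by Lemma 2 for this restriction, scaled so that all its nonzero values at the points $(x_i,y_j)$ exceed 1. Define

$$E(x,y)=\bigl(1-\Phi(x,y)\bigr)\prod_{j\in S_{t+1}}(y-y_j)^2.$$

Its degree in $y$ is at most $2s+2|S_{t+1}|=2b$, so it has bidegree $(2a-2,2b)$. The value $E(x_i,y_j)$ is

- zero if $j\in S_{t+1}$;
- positive if $i\in I$ and $j=\varphi(i)$;
- negative otherwise.

Set $F_t=F_{t+1}+\Lambda E$. If $i\in I$, then $E$ strictly prefers $\varphi(i)$ to every other node. If $i\in I_t\setminus I$, then $E$ strictly prefers $\varphi(i)$ to every node outside $S_{t+1}$. For large $\Lambda$, these finitely many comparisons also hold for $F_t$.

The remaining comparisons in (3) are between two nodes of $S_{t+1}$. There $E$ vanishes, and the induction hypothesis applies. ∎

## Appendix B: Proof for Theorem 4

Let $U$ and $V$ be the matrices with rows $u_i^\top$ and $v_j^\top$. For matrices, $\|\cdot\|$ is the operator norm, while $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise norms. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

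An $n\times n$ matrix is *$(A,B)$-spread* if it has at most $A$ nonzero entries in each column, at most $B$ in each row, and at most $AB$ in total.

We use three published results.

**Restricted isometry** (Baraniuk et al., 2008). Let $V$ be $n\times D$ with independent $N(0,1/D)$ entries, where $D\ge CB\log n$. With probability at least $1-2\mathrm e^{-cD}$, every $z$ with at most $B$ nonzero entries satisfies

$$\tfrac12\|z\|^2\le\|V^\top z\|^2\le\tfrac32\|z\|^2.$$

**Matrix Bernstein** (Tropp, 2015, Theorem 6.1.1). Let $Z$ be a sum of independent mean-zero $D_1\times D_2$ matrices, each of norm at most $\beta$. Put $\nu=\max\{\|\mathbb EZZ^\top\|,\|\mathbb EZ^\top Z\|\}$. Then

$$\mathbb E\|Z\|\le\sqrt{2\nu\log(D_1+D_2)}+\tfrac13\beta\log(D_1+D_2).$$

**Chaos bound** (Krahmer et al., 2014, Theorem 3.1, combined with Dudley's entropy bound). Let $\mathcal A$ be a set of matrices with Frobenius norms at most $f$ and operator norms at most $g$. Let $N(r)$ be its covering number in operator norm, and put $\gamma=\int_0^\infty\sqrt{\log N(r)}\,dr$. For a standard Gaussian vector $\xi$ and $t>0$,

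$$\sup_{\Psi\in\mathcal A}\bigl|\|\Psi\xi\|^2-\|\Psi\|_F^2\bigr|\le C\bigl(\gamma(\gamma+f)+fg\bigr)+t,$$

except with probability at most $2\exp\bigl(-c\min\{t^2/(g^2(\gamma+f)^2),\,t/g^2\}\bigr)$.

### B.1 Spread matrices keep their norm

**Lemma 3.** *Let $A\ge B\ge1$ be integers, and let $d_1\ge CA\log^4n$ and $d_2\ge CB\log n$. With probability at least $1-1/n$, all $\|u_i\|^2$ and $\|v_j\|^2$ are at most 2, and the following holds for every $Y\in\mathbb R^{n\times n}$. If setting at most $A$ rows and at most $B$ columns of $Y$ to zero leaves an $(A,B)$-spread matrix $Y^\circ$, then*

$$\|U^\top YV\|_F\ge\tfrac14\|Y^\circ\|_F.$$

*Proof.* **Removing the rows and columns.** Fix the set $R$ of removed rows and the set $S$ of removed columns. Condition on $(u_i)_{i\in R}$ and $(v_j)_{j\in S}$. Project onto subspaces orthogonal to these vectors, of dimensions $d_1'=\lceil d_1/2\rceil$ and $d_2'=\lceil d_2/2\rceil$.

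After rescaling by factors of at most $\sqrt2$, the other projected vectors are independent, with $u_i'\sim N(0,I/d_1')$ and $v_j'\sim N(0,I/d_2')$. Use fresh Gaussian vectors for $i\in R$ and $j\in S$, and call the resulting matrices $U'$ and $V'$. Projections do not increase the Frobenius norm, so

$$\|U^\top YV\|_F\ge\tfrac12\|U'^\top Y^\circ V'\|_F.$$

Let $\mathcal X$ be the set of $(A,B)$-spread matrices of Frobenius norm 1. It suffices to show that $\|U'^\top XV'\|_F^2\ge1/4$ for all $X\in\mathcal X$.

Condition on a matrix $V'$ that has the restricted isometry property of order $B$. Applying this property to each row of $X\in\mathcal X$ gives

$$\tfrac12\le\|XV'\|_F^2\le\tfrac32. \tag{4}$$

List the support $\Omega$ of $X$ column by column, and deal it cyclically into $A$ classes. Each class has at most $B$ entries, all in distinct columns. Applying the property to each class gives

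$$\Bigl\|\sum_{(i,j)\in\Omega}v_j'v_j'^\top\Bigr\|\le\tfrac32A. \tag{5}$$

**Covering numbers.** Fix $X\in\mathcal X$ and $0<r\le1$, and put $\lambda=A\log n/r^2$. Independently keep each nonzero entry $x$ with probability $p=\min\{1,\lambda(x^2+A^{-2})\}$, and replace it by $x/p$ if it is kept. The result $\tilde X$ has mean $X$, and its expected number of nonzero entries is at most $2\lambda$.

When $p<1$, we have $x^2/p\le1/\lambda$ and $|x|/p\le A/(2\lambda)$. Thus $(\tilde X-X)V'$ is a sum of independent mean-zero matrices, each of norm at most $r^2/\log n$. The row sparsity and (5) give $\nu\le3A/(2\lambda)=3r^2/(2\log n)$. The rows of $V'$ span at most $n$ dimensions, so matrix Bernstein applies with $D_1+D_2\le2n$. It gives

$$\mathbb E\|(\tilde X-X)V'\|\le Cr.$$

By Markov's inequality, some outcome has error at most $Cr$ and at most $6\lambda$ nonzero entries. All its entries lie in $[-1,1]$. Rounding them toward zero to multiples of $r/n^2$ adds error at most $2r$. Counting the rounded matrices shows that $\{XV':X\in\mathcal X\}$ has covering numbers

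$$\log N(Cr)\le C\min\{A\log n/r^2,\ n^2\}\log(n/r).$$

Use the second term of the minimum for $r<1/n$ and the first for $r\ge1/n$. The entropy integral is then at most $C\sqrt A\log^2n$.

**Concentration.** We have $\|U'^\top XV'\|_F=\|\Psi_X\xi\|$, where $\xi$ lists the entries of $\sqrt{d_1'}\,U'$ and

$$\Psi_X=(d_1')^{-1/2}\,I_{d_1'}\otimes(XV')^\top.$$

Here $\|\Psi_X\|_F=\|XV'\|_F$. The chaos bound applies with $f=\sqrt{3/2}$, $g\le C/\sqrt{d_1}$ and $\gamma\le C\sqrt{A/d_1}\log^2n$. Take $t=1/8$. If the constant in the hypothesis is large enough, the deviation is at most $1/4$, except with probability $2\mathrm e^{-cd_1}$. Together with (4), this is the required inequality.

Finally, take a union bound. The event for $V'$ depends only on $S$, while the concentration event depends on both $R$ and $S$. Including the chi-squared tail bounds for $\|u_i\|^2$ and $\|v_j\|^2$, the total failure probability is at most

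$$2(n+1)^B\mathrm e^{-cd_2}+2(n+1)^{A+B}\mathrm e^{-cd_1}+n\mathrm e^{-cd_1}+n\mathrm e^{-cd_2}\le1/n.\qquad∎$$

### B.2 Approximating a spread matrix in every entry

**Lemma 4.** *Let $0<\varepsilon\le1$ and $\kappa=\lceil2\cdot10^5\,\varepsilon^{-2}\log^2n\rceil$. Suppose that the conclusion of Lemma 3 holds for $(A,B)=(\kappa a,\kappa b)$. Let $X$ be $(a,b)$-spread, with support $T$ and entries in $[-1,1]$. Then some $M$ satisfies*

$$\|UMV^\top-X\|_\infty\le\varepsilon,\qquad\|M\|_F\le\Gamma:=36\sqrt{|T|}\log n.$$

*Proof.* The set $\{UMV^\top+E:\|M\|_F\le\Gamma,\ \|E\|_\infty\le\varepsilon\}$ is compact and convex. By the separation theorem, it contains $X$ provided that

$$\langle X,Y\rangle\le\Gamma\|U^\top YV\|_F+\varepsilon\quad\text{whenever }\|Y\|_1=1. \tag{6}$$

Fix such a $Y$, and put $w=\sum_{(i,j)\in T}|Y_{ij}|$. Since $\langle X,Y\rangle\le w$, we may assume that $w>\varepsilon$.

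Put $\theta=w/(3\log n)$. For some $1\le N\le|T|$, there are $N$ entries of $Y$ in $T$ with absolute value at least $\theta/N$. Otherwise, sorting the entries would give $w<\theta\sum_{k\le n^2}1/k\le w$. Mark these $N$ entries.

Let $\tau=\theta^2/(1600N)$. Keep every entry of $Y$ with absolute value at least $\tau$, which includes all the marked entries. Independently replace each other entry $y$ by $\tau\,\mathrm{sign}(y)$ with probability $|y|/\tau$, and by zero otherwise.

The result $\tilde Y$ has mean $Y$, and its expected number of nonzero entries is at most $1/\tau$. Since $\|u_i\|^2\|v_j\|^2\le4$, we also have $\mathbb E\|U^\top(\tilde Y-Y)V\|_F^2\le4\tau$. By Markov's inequality, some outcome has at most $3/\tau\le\kappa N/4$ nonzero entries and satisfies

$$\|U^\top(\tilde Y-Y)V\|_F\le\sqrt{12\tau}.$$

In this outcome, set to zero all rows with more than $\kappa b$ nonzero entries and all columns with more than $\kappa a$. There are at most $N/(4b)\le a$ such rows and at most $N/(4a)\le b$ such columns. What remains is $(\kappa a,\kappa b)$-spread.

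A row contains at most $b$ marked entries and a column at most $a$. So at least $N/2$ marked entries survive, and Lemma 3 gives $\|U^\top\tilde YV\|_F\ge\theta/\sqrt{32N}$. Therefore

$$\|U^\top YV\|_F\ge\frac{\theta}{\sqrt{32N}}-\sqrt{12\tau}\ge\frac{\theta}{12\sqrt N}\ge\frac w\Gamma,$$

which proves (6). ∎

### B.3 Realizing every selection

*Proof of Theorem 4.* Put $L=\lfloor\log_2n\rfloor$ and $\varepsilon=1/(12L)$, so that $\kappa=O(\log^4n)$. The hypotheses on $d_1$ and $d_2$ allow us to apply Lemma 3 with $(A,B)=(2\kappa a,\kappa b)$. Assume its conclusion, which does not involve the graph.

Fix a graph with $\rho\le a$ and $m\le ab$, and a selection $\varphi$. Apply Lemma 1 with $2a$ in place of $a$. This gives a static score $\ell:\mathcal V\to\{0,\dots,L\}$ that is nonzero on at most $m/(2a)\le b$ nodes.

Let $X_{ij}=1$ if $i$ is an exception and $j=\varphi(i)$, and let $X_{ij}=0$ otherwise. The scores

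$$\ell(j)+(L+1)X_{ij} \tag{7}$$

realize $\varphi$ with margin at least 1. An exception gives its target at least $L+1$ and every other node at most $L$. Any other query is settled by the integer-valued score $\ell$.

Let $X'$ have first row $\ell/L$ and all other rows zero. Both $X$ and $X'$ are $(2a,b)$-spread, with at most $m$ nonzero entries. Let $M_1$ and $M_2$ be the matrices that Lemma 4 provides for them, and define

$$e(h_i,h_j)=2(L+1)\,u_i^\top M_1v_j+2L\,u_1^\top M_2v_j.$$

The second term is expressed through the constant coordinate of $h_i$. Thus $e(h_i,h_j)=h_i^\top Mh_j$ for a matrix $M$ with at most $d_2$ nonzero columns, and $\|M\|_F\le C\sqrt m\log^2n$.

Each score differs from twice the value in (7) by at most $2(2L+1)\varepsilon\le1/2$. The margin is therefore at least 1, and all scores have absolute value at most $4L+3$. ∎
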